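# Ancestor Relations When Most Variables Are Unobserved

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parviainen and Koivisto found, in simulations on 14 nodes, that ancestor relations in a random Bayesian network can be learned well even if most nodes are unobserved. We determine what is learnable in their model as the number $n$ of nodes grows. Each node is binary, has zero to four random parents among its predecessors, and is here observed independently with probability $p$. We ask for negligibly many false claims and for almost all *firm* ancestor relations between observed nodes. These include the directed paths of the essential graph of the complete network, and asymptotically make up at least 97.5% of all ancestor relations. For fixed $p$, the observed conditional independencies suffice for this task if and only if $p\ge 1/2$. Determinant tests overcome this barrier: they solve the task with polynomial time and sample size whenever $p\gg\log\log n/\log n$. The results extend to every bounded indegree distribution that has mean $\mu>1$ and gives positive probability to 0 and 1. The threshold is then $p=1-1/\mu$.

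## 1 Introduction

A causal analysis rarely has access to all relevant variables. Hiding a node can create or destroy direct dependencies between the remaining nodes, but it does not change which of them is an ancestor of which. Ancestor relations are therefore a natural target when many nodes are unobserved.

Constraint-based methods infer such relations from conditional independencies (CIs). The FCI algorithm is sound and, with Zhang's rules, complete for edge marks [18, 20]. There are also local rules that certify single relations [2, 6, 14]. These results do not say how many of the true relations will be found. High-dimensional consistency results assume a sparse graph on the observed nodes [4] or few unobserved nodes [7]. Score-based methods usually ignore unobserved nodes, and some consequences of doing so are studied in [3, 8]. A third line of work uses rank constraints or proxies to reach unobserved nodes under structural conditions [1, 5, 11, 17].

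Parviainen and Koivisto [16] took up the question of power empirically. On random networks generated as in [10], Bayesian averaging found many ancestor relations even with a majority of the nodes discarded, whereas FCI found few. They closed by asking how well methods that look for unobserved nodes would do. Their study leaves open how large a share of the nodes can be hidden before ancestor relations are lost, and whether any such loss is due to the method or to the data.

We answer both questions for large networks from the same generator. We show that (a) CIs suffice exactly when at most half of the nodes are unobserved, and that (b) polynomially many samples suffice even when the observed fraction tends slowly to zero. The negative half of (a) applies to every method based on CIs, including one that knows the causal order. We know of no earlier result that determines this threshold.

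Our CI test is the known rule for minimal independencies [2, 6, 18]. Our determinant test extends it by the observation that conditioning on a non-ancestor cannot create an algebraic constraint at generic parameters. The analysis uses size-biasing [13]. The scale $n^{1-1/\mu}$ that appears below is known for constant indegree from Janson [9].

Section 2 states the results and gives the learner. Section 3 analyzes its power, proves the lower bound, and treats finite samples. Section 4 discusses the scope of the results.

## 2 Discovery of Ancestor Relations in Random Networks

Fix a distribution $\pi=(\pi_0,\dots,\pi_k)$ with $\pi_0,\pi_1,\pi_k>0$ and mean $\mu>1$. The *ground truth* on the nodes $1,\dots,n$ is generated as follows, with all draws independent.

1. Each node $v$ draws a number $j$ from $\pi$, conditioned on $j<v$. Its parent set $A_v$ is a uniformly random $j$-subset of $\{1,\dots,v-1\}$. We write $A$ for the resulting DAG.
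2. Each node is binary. For each configuration of its parents, its probability of taking the value 1 is drawn uniformly from $[0,1]$.
3. Each node belongs to the observed set $O$ with probability $p$.

In [16], $\pi$ is uniform on $\{0,\dots,4\}$, so $\mu=2$. There a fixed number of random nodes is discarded in place of step 3.

We write $P$ for the distribution of the network and $\Pr$ for probabilities over its generation. Almost surely the CIs of $P$ are the d-separations of $A$ [15]. A learner sees the observed nodes under random names.

Write $u\leadsto v$ if there is a directed path of positive length from $u$ to $v$. Let $\mathrm{An}(S)$ consist of $S$ and its ancestors. A *root* has no parent, and a *pure* node has exactly one. Starting from $v$, move to the parent as long as the current node is pure. The nodes visited form the *stem* of $v$, and the last one is its *base*.

An arc $uv$ is *loose* if $v$ is pure and its base is a root. The loose arcs form disjoint trees. Re-rooting such a tree changes neither the skeleton nor the v-structures, so CIs cannot orient a loose arc even if all nodes are observed.

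Let $R$ be the set of observed pairs $(s,t)$ with $s\leadsto t$. Let $R^\circ\subseteq R$ consist of the *firm* pairs, those joined by a directed path without loose arcs. Every directed path of the essential graph of $A$ is such a path. The *loss* of a set $\hat R$ of claims is

$$|R^\circ\setminus\hat R|+|\hat R\setminus R| .$$

A learner has *full power* if its expected loss is $o(\mathbb E|R|)$. Note that false claims are measured against the number of true relations, which is far smaller than the number of pairs.

A *CI learner* is any rule, possibly randomized, whose input is the list of all CIs among the observed nodes.

**Theorem 1.** *In the above model, fix $p\in(0,1]$.*

*(a) If $\mu(1-p)\le1$, some CI learner has full power.*

*(b) If $\mu(1-p)>1$, every CI learner has expected loss $\Omega(\mathbb E|R|)$, even if it is told $n$, $\pi$, $p$ and the positions of the observed nodes.*

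**Theorem 2.** *In the above model, let $p\log n/\log\log n\to\infty$. There is a constant $C=C(k)$ and a polynomial-time learner that has full power given $n$, $k$ and $n^C$ independent samples of the observed nodes.*

### 2.1 Computation

For observed $v$, let $\Gamma(v)$ be the set of observed $y$ with $\mathrm{An}(y)\cap\mathrm{An}(v)\neq\emptyset$. It consists of $v$ and the observed nodes marginally dependent on $v$. We use three notions derived from it.

- A node $w$ is *cleared* for $s$ if $\Gamma(s)\not\subseteq\Gamma(w)$. This implies $s\notin\mathrm{An}(w)$.
- A node $s$ is *simplicial* if $\Gamma(s)\subseteq\Gamma(y)$ for all $y\in\Gamma(s)$.
- A *twin* of $s$ is an observed $w\ne s$ with $\Gamma(w)=\Gamma(s)$.

The learner uses one of two tests. A set $Q\subseteq O\setminus\{s\}$ *passes for* $s$ under the following conditions.

**Test (I).** $Q=\{x,y\}\cup Z$, where $x$ and $y$ are dependent given $Z$ and independent given $Z\cup\{s\}$.

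**Test (D).** $Q$ is a disjoint union $X\cup Y$ with $1\le|X|=|Y|\le2k$, and the matrices

$$M(\mathbf x,\mathbf y)=P(X=\mathbf x,Y=\mathbf y),\qquad M_s(\mathbf x,\mathbf y)=P(X=\mathbf x,Y=\mathbf y,s=1)$$

satisfy $\det M\neq0$ and $\det M_s=0$.

With either test, the learner proceeds as follows.

1. *Certify* $(s,t)$ if some $Q\ni t$ passes for $s$ and all other nodes of $Q$ are cleared for $s$.
2. *Propose* $(s,t)$ if $s$ is simplicial, $t\in\Gamma(s)\setminus\{s\}$ is not a twin of $s$, and $\{w,t\}$ passes for $s$ for every twin $w$.
3. Claim $s\leadsto t$ if, for some $c$, the pair $(s,c)$ is certified or proposed and $(c,t)$ is certified.

To analyze test (D) we need an elementary estimate.

**Lemma 1.** *Let $f$ be a polynomial in $q$ variables, of degree at most $d$ in each. Let $z\in[0,1]^q$, and let $\xi$ be uniform on $[0,1]^q$. Then*

$$\Pr\big(|f(\xi)|<\eta|f(z)|\big)\le4^q\eta^{1/(2d)} .$$

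*Proof.* Assume $f(z)\neq0$. If $q=1$, then $|f(z)/f(\xi)|\le\prod_\zeta(1+1/|\xi-\zeta|)$, where $\zeta$ runs over the at most $d$ complex zeros. We have $\mathbb E(1+1/|\xi-\zeta|)^{1/2}\le1+2\sqrt2<4$. Hölder's inequality gives $\mathbb E|f(z)/f(\xi)|^{1/(2d)}\le4$. For general $q$, replacing the coordinates of $z$ by those of $\xi$ one at a time bounds this expectation by $4^q$. Now apply Markov's inequality. □

Each entry of $M$ or $M_s$ has degree at most one in each parameter. So Lemma 1 applies to our determinants with $d=4^k$.

**Lemma 2.** *If $s\notin\mathrm{An}(Q)$, then $Q$ does not pass test (I) for $s$. For test (D), given $A$, we have*

$$\Pr\big(|\det M_s|<\eta|\det M|\big)\le4^{2^k}\eta^{1/(2d)},$$

*so almost surely $Q$ does not pass.*

*Proof.* We use the moralization criterion [12]: $Z$ d-separates two sets if and only if it separates them in the moral graph of the ancestors of all three sets. If $x$ and $y$ are dependent given $Z$, then the moral graph of $\mathrm{An}(Q)$ has a path between them that avoids $Z$. This path also avoids $s$, and it lies in the moral graph of $\mathrm{An}(Q\cup\{s\})$. Hence test (I) fails.

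For test (D), fix all parameters except the at most $2^k$ parameters of $s$. The matrix $M$ does not depend on these, and $M_s=M$ when they all equal 1. Apply Lemma 1. □

Thus certified pairs are true ancestor relations. Proposed pairs may be false, but their effect is limited. Let $F$ be the number of pairs $(r,t)$ such that $t\in O$, $r\leadsto t$, and $r$ is a root with at most one observed pure child.

**Lemma 3.** *If $s\in\mathrm{An}(Q)$ whenever $Q$ passes for $s$, then the learner makes at most $F$ false claims.*

*Proof.* A false claim $(s,t)$ comes from a proposed pair $(s,c)$ with $c\leadsto t$ and $s\notin\mathrm{An}(c)$. Since $c\in\Gamma(s)$, the node $s$ is not a root, and $s$ and $t$ have a common root ancestor $r$. Moreover, $s$ is an ancestor of all its twins.

Suppose $w\neq s$ is an observed pure child of $r$. Then $w\in\Gamma(w)\subseteq\Gamma(s)$, so $w$ is a twin because $s$ is simplicial. But $s\notin\{w,r\}=\mathrm{An}(w)$, a contradiction. Hence $(r,t)$ is counted by $F$.

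Finally, $r$ determines $s$. Two such simplicial descendants of $r$ would be twins, and each would be an ancestor of the other. □

Next we give conditions under which steps 1 and 2 succeed. A node is *tidy* for $v$ if it has exactly one directed path to $v$ and at least three observed pure children.

**Lemma 4.** *Let $u\leadsto v$ be observed nodes, let the base $b$ of $u$ have at least two parents, and let $a$ be one of them. Let $U$ consist of $a$ and the stem of $u$. For test (I), enlarge $U$ until it contains every unobserved parent of its members. Let $Z$ be the set of parents of members of $U$ that lie outside $U$. Suppose that*

- *all nodes of $U\cup Z$ are tidy for $v$, and*
- *for two distinct parents $a_1,a_2$ of $b$, each $\mathrm{An}(a_i)$ contains a root that is tidy for $v$.*

*Then $(u,v)$ is almost surely certified.*

*Proof.* A tidy node has just one child in $\mathrm{An}(v)$. So it has two observed pure children outside $\mathrm{An}(v)$, which we call its *probes*. Let $x$ be a probe of $a$, and let $z',z''$ be the probes of $z\in Z$. For test (I), the set $Z$ is observed and we take $Q=\{x,v\}\cup Z$. For test (D), we have $|Z|\le2k-1$ and take

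$$X=\{x\}\cup\{z':z\in Z\},\qquad Y=\{v\}\cup\{z'':z\in Z\}.$$

*Clearing.* Each $w\in Q\setminus\{v\}$ either lies in $\mathrm{An}(a')$ for a parent $a'$ of $b$, or is a probe of such a node. Choose $a_i\neq a'$ and a tidy root $r\in\mathrm{An}(a_i)$. Then $r\notin\mathrm{An}(a')$, since otherwise $r$ would have two paths to $v$. For a probe $y$ of $r$, the set $\mathrm{An}(y)=\{y,r\}$ meets $\mathrm{An}(u)$ and misses $\mathrm{An}(w)$. So $w$ is cleared for $u$.

*Separation.* The set $\mathrm{An}(Q)$ consists of $\mathrm{An}(v)$ and the probes in $Q$. In its moral graph, each probe is adjacent only to its parent. Each node of $U\setminus\{u\}$ has exactly one child in $\mathrm{An}(v)$, and this child lies in $U$. Its moral neighbors therefore lie in $U\cup Z\cup\{x\}$.

It follows that $Z\cup\{u\}$ d-separates $x$ from $v$ in test (I), and $X$ from $Y$ in test (D). In the latter case, summing over the values of $Z$ writes $M_u$ as a sum of $2^{|Z|}$ matrices of rank at most one. Its order is $2^{|Z|+1}$, so $\det M_u=0$.

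*Dependence.* The path $x\leftarrow a\to b\to\cdots\to v$ avoids $Z$, so test (I) is passed. For test (D), make the nodes of $Z\cup\{a\}$ independent fair coins. Let the probes in $Q$ copy their parents, and let the value of $a$ be copied along the path to $v$. Whatever the other parameters are, $M$ is then $2^{-|X|}$ times a permutation matrix. By Lemma 1, $\det M\neq0$ almost surely. □

In test (D) the set $Z$ need not be observed, because the probes stand in for it. This is the source of the difference between Theorems 1 and 2.

**Lemma 5.** *Let $s\leadsto c$ be observed nodes, and let the base $r$ of $s$ be a root with exactly one directed path to $c$. Suppose that the successor of $s$ on this path is not pure, and that every off-path parent of a path node has an observed pure child. Then $(s,c)$ is almost surely proposed.*

*Proof.* We have $\Gamma(s)=\{y\in O:r\in\mathrm{An}(y)\}$, so $s$ is simplicial.

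Let $w$ be an observed node joined to $c$ by a collider-free path that avoids $s$, where $w=c$ is allowed. We show that $w$ is not a twin of $s$. Let $z$ be the top of this path. By uniqueness, $z$ is not in the stem of $s$.

If $z$ lies on the path from $r$ to $c$, let $g$ be an off-path parent of the successor of $s$. Otherwise, follow a directed path from $z$ to $c$, and let $g$ be its last node before it meets the path from $r$. In both cases $g$ is an off-path parent, and $\mathrm{An}(g)$ meets $\mathrm{An}(w)$. By uniqueness, $r\notin\mathrm{An}(g)$. An observed pure child of $g$ thus lies in $\Gamma(w)\setminus\Gamma(s)$, as required.

Hence $c$ is not a twin, and $s$ blocks every collider-free path from a twin to $c$. Conditioning on $s$ opens no collider, since no node of $\mathrm{An}(s)$ has two parents. So each twin is marginally dependent on $c$ and independent of $c$ given $s$. Both tests are then passed. □

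## 3 Power

Constants in this section may depend on $\pi$. Put $\nu=n^{1-1/\mu}$, so that $\nu^\mu=n^{\mu-1}$.

### 3.1 Typical Ancestor Relations

If $v>k$, each predecessor of $v$ is its parent with probability $\mu/(v-1)$. For $k\le u<v$, the expected number of directed paths from $u$ to $v$ is therefore

$$\lambda(u,v)=\frac{\mu}{v-1}\prod_{u<i<v}\Big(1+\frac{\mu}{i-1}\Big)=\Theta\Big(\frac{v^{\mu-1}}{u^\mu}\Big).\tag{1}$$

For $k\le s<t$, define the *planted* law $\Pr^*$ as follows. Draw a path $\gamma$ from $s$ to $t$ by including each intermediate node $i$ independently with probability $\mu/(i-1+\mu)$. Then draw the ground truth conditioned on containing $\gamma$. For any event $E$, which may refer to $\gamma$, comparison with (1) gives

$$\sum_\gamma\Pr(\gamma\subseteq A,\ E)=\lambda(s,t)\,{\Pr}^*(E).\tag{2}$$

Given $\gamma$, the parent sets are independent. A node $j\neq s$ of $\gamma$ has indegree $i$ with probability $i\pi_i/\mu$. Its additional parents are uniform, and a given node is one of them with probability at most $k/(j-1)$. All other nodes keep their original law.

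A *detour* is a directed path with no arc in $\gamma$ and no interior node on $\gamma$. Given $\gamma$, for $k\le i<j$,

$$\text{the expected number of detours from } i \text{ to } j \text{ is at most } k\lambda(i,j).\tag{3}$$

This bound remains valid after some parent sets have been revealed, if we count only detours that enter no revealed node.

**Lemma 6.** *Let $u=s$, or condition on $A_s=\{u\}$ with $u\ge k$. Under $\Pr^*$, the probability that $u$ has more than one directed path to $t$ is $O((\nu/u)^\mu)$.*

*Proof.* A second path contains a detour, other than the arc $us$, between two nodes of $\gamma\cup\{u\}$. Nodes belong to this set independently, with probabilities $\rho_i\le\mu/i$ except at $u,s,t$. By (1) and (3), the expected number of such detours is at most a constant times

$$\Big(\sum_{i\ge u}\rho_i\,i^{-\mu}\Big)\Big(\sum_{j\le n}\rho_j\,j^{\mu-1}\Big)=O(u^{-\mu}n^{\mu-1}).\qquad\square$$

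Call $(s,t)$ *$\varepsilon$-typical* if $\varepsilon\nu\le s\le\nu/\varepsilon$ and $t\ge\varepsilon n$.

**Lemma 7.** *We have $\mathbb E|R|=\Theta(p^2n\nu)$. For fixed $\varepsilon\in(0,1)$ and large $n$, pairs that are not $\varepsilon$-typical contribute $O((\varepsilon+\varepsilon^{\mu-1})p^2n\nu)$. Moreover,*

$$\frac{\mathbb E|R^\circ|}{\mathbb E|R|}\ge1-\frac{\pi_0\pi_1}{(1-\pi_1)\mu}-o(1),$$

*which is $0.975-o(1)$ for the distribution used in [16].*

*Proof.* The upper bounds follow by summing $\Pr(s\leadsto t)\le\min\{1,O(n^{\mu-1}/s^\mu)\}$.

For the lower bound, take a large constant $K$, and let $K\nu\le s\le2K\nu$ and $t\ge n/2$. By (1), (2) and Lemma 6, there is exactly one path from $s$ to $t$ with probability $\Omega(1)$.

For the last claim, let $s\ge k$, condition on $s\leadsto t$, and consider the last child of $s$ in $\mathrm{An}(t)$. A node $i$ is this child if and only if $s\in A_i$ and an event concerning only later parent sets holds. So this child is pure with probability $\pi_1/\mu$. Independently, the base of $s$ is a root with probability tending to $\pi_0/(1-\pi_1)$ as $s\to\infty$. A relation that is not firm requires both events. □

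Call $(s,t)$ *covered* if, for some $c$, the pair $(s,c)$ satisfies the hypotheses of Lemma 4 or Lemma 5, and $(c,t)$ satisfies those of Lemma 4. For a given test, this property depends only on $A$ and $O$.

**Lemma 8.** *For test (D), assume $p\log n/\log\log n\to\infty$. For test (I), assume that $p$ is fixed and $\mu(1-p)\le1$. Then $\mathbb EF$ and the expected number of uncovered firm pairs are both $o(p^2n\nu)$.*

*Proof.* Put $\theta=n^{1-1/(2\mu)}$ and $\theta'=n^{1-1/(3\mu)}$. By a Chernoff bound, a planted path has $O(\log n)$ nodes except with probability $O(1/n)$.

*Pure children.* Condition on such a path and on the graph up to position $\theta'$. Each later node $i$ off the path is an observed pure child of a given $z\le\theta'$ with probability $p\pi_1/(i-1)$, independently. These probabilities sum to $\Omega(p\log n)$. Hence $z$ has fewer than three observed pure children with probability at most

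$$e^{-\Omega(p\log n)}=(\log n)^{-\omega(1)}.\tag{4}$$

*The bound on $F$.* Roots $r<\nu/\log^2n$ contribute at most $pn\nu/\log^2n$ to $\mathbb EF$. By (1), roots $r>\theta$ contribute $O(pn\nu(\nu/\theta)^{\mu-1})$. For the remaining roots, $\sum_{r,t}\lambda(r,t)\le n\nu(\log n)^{O(1)}$, so by (2) and (4) they contribute at most $n\nu(\log n)^{-\omega(1)}$. All three terms are $o(p^2n\nu)$.

*An intermediate node.* Fix $\varepsilon$ and an $\varepsilon$-typical pair $(s,t)$. We work under $\Pr^*$, given $s,t\in O$. All estimates below are uniform over such pairs.

Let $c$ be the first observed node of $\gamma$ at or after position $\theta$, and put $\eta=(p\log n)^{-1/2}$. The expected number of nodes of $\gamma$ in $[\theta/\log n,\theta)$ tends to infinity. So does the expected number of its observed nodes in $[\theta,\theta n^\eta]$. Hence, for any fixed $L\ge1$, with probability $1-o(1)$ the first interval contains at least $L$ nodes of $\gamma$, and $c\le\theta n^{\eta}<\theta'<t$.

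Condition on such a path with $O(\log n)$ nodes, and on which of its nodes are observed. Let $(u,v)$ be either $(s,c)$ or $(c,t)$. In both cases

$$v^{\mu-1}/u^\mu\le n^{-\Omega(1)}.\tag{5}$$

*Tidiness.* Let $B$ consist of $u$ and its ancestors within $L$ steps. Reveal, breadth first, the parent sets of the nodes fewer than $L$ steps from $u$. Only boundedly many parents are drawn. Each one not prescribed by $\gamma$ is, with probability $1-o(1)$, new, off $\gamma$, and at a position at least $1/\log n$ times that of its child.

We may thus assume that the revealed arcs and the part of $\gamma$ from $u$ to $v$ form a tree $T$ directed towards $v$, with all nodes at positions at least $un^{-o(1)}$.

Suppose a node of $B$ has a second path to $v$. Start at the first arc of this path outside $T$, and follow it to its next node in $B\cup\gamma$. This gives a detour from a node of $T$ to a node of $B\cup\gamma$ at position at most $v$. It enters no revealed node, because all arcs into revealed nodes belong to $T$. There are $O(\log^2n)$ choices for its ends. By (1), (3) and (5), such a detour exists with probability $o(1)$.

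Together with (4), this shows that all nodes of $B$ are tidy for $v$ with probability $1-o(1)$. By (4) and a union bound, we may also assume that all parents of the nodes of $\gamma$ up to $c$ have observed pure children.

*Shape.* Up to total variation $o(1)$, the tree on $B$ consists of the first $L$ generations of a branching process in which parents play the role of offspring. For $u=s$, it is a Galton–Watson tree with offspring law $\pi$. For $u=c$, it has an infinite spine whose nodes have the size-biased law, and the side branches are such Galton–Watson trees.

In either tree, the following hold almost surely.

- The stem of $u$ is finite, since $\pi_1<1$. For $u=c$, its base has at least two parents.
- Every node is a root or has a root ancestor, since $\pi_0>0$ and the spine has infinitely many side branches.
- The sets $U$ and $Z$ of Lemma 4 are finite whenever they are defined.

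The last item is immediate for test (D). For test (I), unobserved parents off the spine form a branching process with mean $\mu(1-p)\le1$ and a positive probability of no offspring, so it dies out. Along the spine, going back from $c$, there is a geometric number of unobserved nodes, after which nodes are observed independently with probability $p$. So the enlargement of $U$ stops there too.

All nodes needed in Lemma 4, and the base of $u$, therefore lie fewer than $L$ steps from $u$ with probability tending to 1 as $L\to\infty$.

*Conclusion.* Let $n\to\infty$ and then $L\to\infty$. With probability $1-o(1)$, the pair $(c,t)$ satisfies the hypotheses of Lemma 4, and so does $(s,c)$ unless the base of $s$ is a root. If it is a root and $\gamma$ has no loose arc, then the successor of $s$ is not pure and Lemma 5 applies.

By (2), an $\varepsilon$-typical pair is thus firm and uncovered with probability $\lambda(s,t)\,o(p^2)=o(p^2)$. There are at most $n\nu/\varepsilon$ such pairs. Bound the other pairs by Lemma 7 and let $\varepsilon\to0$. □

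Lemmas 2–5, 7 and 8 show that the learner with test (I) has full power when $\mu(1-p)\le1$. This proves Theorem 1(a).

### 3.2 Limits of Conditional Independence

When $\mu(1-p)>1$, two nodes often have a common ancestor through unobserved nodes alone. The next lemma shows that an arc can then be moved without any trace in the CIs.

**Lemma 9.** *Let $s$ be observed, with $A_s=\{h\}$. Let $c$ have $s$ and $g$ among its parents, but not $h$. Suppose that some node $r$ has directed paths, possibly of length zero, to both $h$ and $g$, and that all nodes of these paths are unobserved. Let $A'$ be obtained by replacing the arc $sc$ with $hc$. Then $A$ and $A'$ have the same d-separations among the observed nodes.*

*Proof.* Two nodes outside $S$ are d-connected given $S$ if and only if they are joined by a walk on which every collider is in $S$ and every non-collider is outside $S$ [19]. Let $S\subseteq O$.

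Take such a walk in $A'$. If $s\notin S$, replace each use of $h\to c$ by $h\to s\to c$. If $s\in S$, replace it by

$$h\to s\leftarrow h\leftarrow\cdots\leftarrow r\to\cdots\to g\to c.$$

Both replacements are open given $S$, and both keep the tail at $h$ and the arrowhead at $c$.

Conversely, take such a walk in $A$, and consider an occurrence of $s$ at which $sc$ is used. Replace $h\to s\to c$ by $h\to c$, and replace $c\leftarrow s\to c$ by $c\leftarrow h\to c$. In the remaining cases, this occurrence is an endpoint or its other arc also leaves $s$. Then replace $s\to c$ by $s\leftarrow h\to c$, which does not make $s$ a collider. The result is an open walk in $A'$. □

*Proof of Theorem 1(b).* Let $H$ be the set of nodes reachable from node 1 along directed paths all of whose nodes are unobserved. Since $\mu(1-p)>1$, there is an $\alpha\in(0,1)$ with

$$\beta:=(1-p)\Big(1-\sum_j\pi_j(1-\alpha)^j\Big)>\alpha .$$

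If at least a fraction $\alpha$ of the predecessors of $v>k$ lie in $H$, then $v$ joins $H$ with probability at least $\beta$. For any fixed $v_0$, the first $v_0$ nodes all lie in $H$ with positive probability.

Couple the later nodes with independent Bernoulli$(\beta)$ variables $\xi_i$. The partial sums of $\xi_i-\alpha$ have an almost surely finite infimum. For large $v_0$, they stay above $-(1-\alpha)v_0$ with probability at least $1/2$. So, with probability bounded below independently of $n$, the set $H$ contains at least a fraction $\alpha$ of every initial segment.

Let $K\nu\le s\le2K\nu$ and $t\ge n/2$. Under $\Pr^*$, the nodes up to $s$ have their original law and are independent of $\gamma$. For large $n$, each of the following events has conditional probability bounded below, given the preceding ones.

1. The set $H$ contains at least $\alpha(s-1)$ predecessors of $s$.
2. $A_s=\{h\}$ for some $h\in H$ with $h\ge\alpha s/3$. The bound is $\pi_1\alpha/2$.
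3. The second node $c$ of $\gamma$ is at most $2s$. The probability tends to $1-2^{-\mu}$.
4. The node $c$ has an additional parent $g\in H$ with $g<s$. The bound is $(1-\pi_1/\mu)\alpha/2$.

All four hold with probability at least some $\kappa>0$ that does not depend on $K$. By Lemma 6, the probability that event 2 holds and $h$ has a second path to $t$ is $O((\alpha K)^{-\mu})$. Choose $K$ so that this is at most $\kappa/2$.

Let $G$ be the event that $s,t\in O$, that $s$ has a single parent $h$, that $h$ has exactly one path to $t$, that this path begins $h\to s\to c$, and that the hypotheses of Lemma 9 hold. On $G$ the path from $s$ to $t$ is unique. So (2) gives

$$\Pr(G)\ge\lambda(s,t)\,p^2\kappa/2=\Omega(1).$$

Consider the map $(A,O)\mapsto(A',O)$ on $G$. It preserves probability, because $|A_c|$ is unchanged. It is injective, because $c$ is the second node of the only path from $h$ to $t$ in $A'$.

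In $A$ the pair $(s,t)$ is firm, since $c$ is not pure. In $A'$ the node $s$ is not an ancestor of $t$. By Lemma 9 the learner receives the same input in both cases. Its expected loss on $(s,t)$ is therefore at least $\Pr(G)$. Summing over $s$ and $t$ gives $\Omega(n\nu)=\Omega(\mathbb E|R|)$. □

### 3.3 Finite Samples

It remains to run test (D) on data. This is possible because every dependence that the learner needs is carried by $O(\log n)$ nodes.

*Proof of Theorem 2.* The expected number of directed paths with $\ell$ arcs is at most $n(k(1+\ln n))^\ell/\ell!$. So all directed paths have length $O(\log n)$, except with probability $O(n^{-2})$. Fix such a graph and the set $O$.

We claim that there are constants $C_1,C_2>0$, depending only on $k$, for which the following hold with probability $1-O(n^{-2})$ over the parameters.

(i) Any two distinct nodes $y,w$ with $\mathrm{An}(y)\cap\mathrm{An}(w)\neq\emptyset$ satisfy $|\mathrm{cov}(y,w)|\ge n^{-C_1}$.

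(ii) For each pair satisfying the hypotheses of Lemma 4, one fixed choice of the sets $X,Y$ from its proof has $|\det M|\ge n^{-C_1}$.

(iii) For all $s,X,Y$ as in test (D) with $s\notin\mathrm{An}(X\cup Y)$, we have $|\det M_s|\ge n^{-C_2}|\det M|$.

For (i), make a common ancestor a fair coin and copy its value along paths to $y$ and $w$. This sets $O(\log n)$ parameters and gives covariance $1/4$, whatever the other parameters are. For (ii), the proof of Lemma 4 sets $O(\log n)$ parameters and gives $|\det M|\ge d^{-d}$. In both cases, condition on the other parameters and apply Lemma 1, where now $4^q=n^{O(1)}$. A union bound over the pairs gives (i) and (ii). Statement (iii) follows from Lemma 2 and a union bound over $O(n^{4k+1})$ choices.

Put $\tau=n^{-C_1-C_2}/10$. The covariances and determinants are polynomials of bounded size in polynomially many probabilities. By Hoeffding's inequality, $n^C$ samples estimate all of them within $\tau$, except with probability $O(n^{-2})$.

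Declare a covariance or $\det M$ nonzero if its estimate has absolute value at least $n^{-C_1}/2$. Declare $\det M_s$ zero if its estimate has absolute value at most $\tau$.

By (i), all sets $\Gamma(v)$ are found exactly. If $\det M$ is declared nonzero and $s\notin\mathrm{An}(X\cup Y)$, then (iii) gives $|\det M_s|\ge4\tau$, and the test is not passed. So Lemma 3 applies.

When $|X|=|Y|=1$, the determinant $\det M$ is the covariance. Hence, by (i) and (ii), all tests used in Lemmas 4 and 5 are passed, and every covered pair is claimed.

The exceptional events add $O(1)$ to the expected loss. Lemmas 7 and 8 now give full power. The learner performs $n^{O(k)}$ tests, each in polynomial time. □

## 4 Discussion

For the networks of Parviainen and Koivisto, a majority of unobserved variables is exactly the point at which conditional independence stops being enough. Up to that point, the CIs among the observed nodes reveal almost every ancestor relation between them that the essential graph of the complete network displays. Beyond it, a constant share is lost or must be paid for with false claims. This applies to FCI with a perfect oracle, and to any rule that selects a DAG or an ancestral graph from the CIs alone.

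The lost relations are still present in the data. The source of a typical relation is an early node. Its unobserved ancestors have many observed children, and two pure children suffice to stand in for a binary node. Theorem 2 also has a Bayesian reading. Under the generating prior, with the unobserved nodes included, the Bayes rule for our loss does at least as well as our learner, so it too has full power.

The results are asymptotic, and the exponent in the sample size is large. They concern ancestor relations rather than arcs, and they use the fact that early nodes have many children in this model. We have not determined the power of the finite-sample posterior that ignores unobserved nodes. That posterior depends on the strengths of the dependencies, so Theorem 1(b) does not cover it. It is also open how small $p$ can be in Theorem 2, and in particular whether $p=n^{-\delta}$ suffices for some $\delta>0$.
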